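\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand\sss{\mathsf{s}}
\newcommand\lto{\mathbin{\backslash}}
\newcommand\lfrom{\mathbin{/}}
\newcommand\pa{\mathbin{\wp}}
\newcommand\SPF{\mathsf{sPF}}
\newcommand\RG{\mathit{RG}}
\newcommand\word[1]{\textit{#1}}
\newcommand\step[1]{\,{\backslash}_{#1}}

\title{Learning Lambek grammars from proof frames,\\ one axiom at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bonato and Retor\'e proved that a unification algorithm, RG, identifies
rigid Lambek grammars with product in the limit from proof frames. Their
proof, like Kanazawa's for basic categorial grammars, shows that the
successive hypotheses form an increasing chain of bounded size.

Is it necessary to study this chain? We show that it is not. Each axiom of a
frame is an equation between two addresses in the lexicon, and RG returns
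the most general solution of the equations it has seen. A lexicon has
finitely many addresses, so a whole language, even an infinite one, contains
finitely many equations. Once they have all been seen, the algorithm has
converged.

After recalling the definitions, we give this proof in full. It also yields
a sharp linear bound on the number of times the learner changes its mind.
\end{abstract}

\section{Presentation}

A categorial grammar is a lexicon, and it is rigid when no word has more
than one category. Buszkowski and Penn \cite{BP90} observed that a rigid
basic categorial grammar can be inferred from structured sentences by
unifying the categories that the examples suggest for each word. Kanazawa
\cite{Kan98} proved that this procedure converges in the sense of Gold
\cite{Gold67}. Rigid Lambek grammars cannot be learnt from strings
\cite{FL02}, but Bonato and Retor\'e \cite{BR} showed that unification does
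learn them, product included, from \emph{proof frames}: proof nets whose
formulae have been erased. We give a simpler proof of their theorem, for the
same grammars, the same data and the same algorithm.

The simplest earlier argument known to us is the one in \cite{BR}, which
follows Bonato's simplification \cite{Bon06} of Kanazawa's. It relates
generation to substitution, shows that the hypotheses increase for a preorder
on grammars, and uses a notion of size to show that finitely many grammars
lie below the target. The hypotheses must therefore stabilise, and a last
argument identifies their limit.

We look at the data instead of the hypotheses. When the examples are cut into
their axioms, \emph{the data themselves become constant}: from some point on,
the algorithm is solving one and the same system of equations. Thus we need
no size of grammars, no count of generalisations and no monotonicity of the
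learner. Two short propositions remain: parsing checks the equations, and RG
solves them. The proof also says which examples suffice for convergence.

The ingredients have precedents. That unification returns the most general
grammar compatible with the data goes back to \cite{BP90,Kan98}, and
proposition~\ref{solves} is an equational form of the corresponding statement
in \cite{BR}. Writing an axiom as a pair of paths is familiar from the
geometry of interaction \cite{Gir89,CHLS18}, and equations between paths from
unification grammars \cite{Shi86}. Learning a language by collecting its
finitely many local pieces is the method of Garc\'{\i}a and Vidal
\cite{GV90}, which Heinz \cite{Hei10} made into a general theory. Our
contribution is to observe that frame languages are of this local kind and
that RG only depends on the pieces.

\begin{description}
\item[Sections \ref{gold}, \ref{frames}, \ref{RG}] recall the learning model,
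the frames and the algorithm. They contain nothing new.
\item[Section \ref{conv}] contains the whole proof. Its only external
ingredient is the existence of most general unifiers, which is already needed
to define the algorithm.
\item[Section \ref{bound}] derives the bound on mind changes, and the
conclusion discusses the scope of the argument.
\end{description}

\section{Identification in the limit: a brief reminder}
\label{gold}

\begin{definition}[Gold, 1967, \cite{Gold67}]
A function $\phi$ from finite sequences of examples to grammars of a class
$\mathcal{G}$ \emph{learns} $\mathcal{G}$ when the following holds. For every
$G\in\mathcal{G}$ and every enumeration $e_1,e_2,\ldots$ of its language,
repetitions being allowed, there is an $N$ such that the grammars
$\phi(e_1,\ldots,e_n)$ with $n\geq N$ are defined, are all equal, and generate
the same language as $G$.
\end{definition}

As in \cite{BR}, grammars that differ by a renaming of their variables count
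as equal. For literal equality, let the learner number the variables of its
output in order of first occurrence.

\section{Lambek grammars and their proof frames}
\label{frames}

\subsection{Categories and polarised formulae}

The \emph{categories} of the Lambek calculus with product \cite{Lam58} are
the terms built from a constant $\sss$ and infinitely many variables with the
binary connectives $\lto$, $\lfrom$ and $\otimes$. Base categories other than
$\sss$, such as $np$, are variables. We write $*$ for an arbitrary
connective. A \emph{rigid grammar} is a partial map $H$ from a finite set of
words to categories. From now on all grammars are rigid.

A category $C$ translates into two dual linear formulae, an \emph{output}
$C^+$ and an \emph{input} $C^-$. For a base category, $a^+=a$ and
$a^-=a^\perp$. Otherwise:
\[
\begin{array}{|c||c|c|c|}
\hline
C   & A\otimes B     & A\lto B        & A\lfrom B      \\ \hline\hline
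\ C^+\ &\ A^+\otimes B^+\ & A^-\pa B^+     & A^+\pa B^-     \\ \hline
C^- & B^-\pa A^-     &\ B^-\otimes A^+\ &\ B^+\otimes A^-\ \\ \hline
\end{array}
\]

\subsection{Proof nets and proof frames}

A \emph{parse} of $w_1\cdots w_n$ by $H$ is a cut-free proof net with
conclusions $H(w_n)^-$, \ldots, $H(w_1)^-$, $\sss^+$, in this cyclic order.
This means three things.
\begin{description}
\item[Trees.] Each conclusion is unfolded into a tree of $\otimes$ and $\pa$
links according to the table. The unfolding may stop at any subformula,
atomic or not. A node labelled $C^+$ or $C^-$ is said to \emph{carry} $C$.
\item[Axioms.] The leaves are partitioned into pairs, called axioms. The two
\emph{tips} of an axiom have opposite polarities and carry the same category.
\item[Correctness.] The graph satisfies the correctness criterion of the
Lambek calculus: acyclicity of switchings, a single output conclusion, no
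crossing axioms, no subnet with a single conclusion \cite[chapter 6]{MR12}.
\end{description}
All we shall use about the criterion is that it refers to the ordered graph
and its polarities, and not to the categories.

\begin{definition}[proof frames, \cite{BR}]
The \emph{frame} of a parse is obtained by erasing its formulae. One keeps
the words, the ordered graph with its links, the polarities of the tips, and
the constant $\sss$ on the axiom of the output conclusion. We write $\SPF(H)$
for the set of frames of the parses by $H$, and say that $H$ \emph{generates}
them.
\end{definition}

The six entries of the table differ either by their link or by the polarities
of its premises. So, going from the leaves to the roots, a frame determines
the polarity of each inner node, its Lambek connective $*$, and which of its
premises are the \emph{first and second arguments} of $*$. We always read
frames in this way. The condition on trees then says that the root for a word
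$w$ carries $H(w)$, and that a node with connective $*$ carries $A_1*A_2$
when its arguments carry $A_1$ and $A_2$.

\section{Unification and the RG algorithm}
\label{RG}

A \emph{substitution} replaces variables by categories; it fixes $\sss$ and
commutes with the connectives. It \emph{unifies} a finite family of finite
sets of categories when it is constant on each set. We use the unification
theorem \cite{Rob65}: if such a family has a unifier, then one can compute a
\emph{most general} unifier $\mu$, one such that every unifier is
$\tau\circ\mu$ for some substitution $\tau$.

\begin{definition}[the RG algorithm, \cite{BP90,BR}]\label{defRG}
Let $D$ be a finite set of frames.
\begin{enumerate}
\item In each frame, keep $\sss$ on the axiom of the output conclusion, and
write a fresh variable on the two tips of every other axiom. Then label the
inner nodes, from the leaves to the roots, according to their connectives.
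\item For each word $w$ occurring in $D$, collect the set $T_w$ of the
categories at the roots of its trees.
\item Compute a most general unifier $\mu$ of the family $(T_w)$. The grammar
$\RG(D)$ maps each such $w$ to the unique element of $\mu(T_w)$.
\end{enumerate}
The learner is $\phi(e_1,\ldots,e_n)=\RG(\{e_1,\ldots,e_n\})$.
\end{definition}

We say that $\RG(D)$ \emph{exists} when the third step succeeds. The output
in the other case is irrelevant, since we shall see that it never arises on
examples drawn from a rigid grammar.

\begin{example}\label{ex}
Take the target grammar
\[
\word{Anne}:np,\qquad \word{sneezed}:np\lto\sss,\qquad
\word{again}:(np\lto\sss)\lto(np\lto\sss).
\]
For $k\geq 1$ it generates a frame $f_k$ for \word{Anne sneezed} followed by
$k$ times \word{again}, in which each adverb receives its verb phrase through
a single axiom. The first step labels $f_1$ and $f_2$ as follows:
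\[
\begin{array}{l@{\qquad}l@{\quad}l@{\quad}l}
f_1 & \word{Anne}:x & \word{sneezed}:y & \word{again}:y\lto(x\lto\sss)\\
f_2 & \word{Anne}:u & \word{sneezed}:v &
      \word{again}:v\lto z\quad \word{again}:z\lto(u\lto\sss)
\end{array}
\]
Unification gives $u=x$ and $y=v=z=x\lto\sss$, so $\RG(\{f_1,f_2\})$ is the
target.
\end{example}

\section{Convergence of the learning algorithm}
\label{conv}

We shall use the following vocabulary.

\begin{description}
\item[Addresses.] An address is either the symbol $\#$, or a word followed by
a finite sequence of steps ${*}_i$, where $*$ is a connective and
$i\in\{1,2\}$. The category $H[p]$ found in a grammar $H$ at the address $p$
is given by
\[
H[\#]=\sss,\qquad H[w]=H(w),\qquad
H[p\,{*}_i]=A_i\ \text{ if } H[p]=A_1*A_2,
\]
and is undefined in all other cases. In a frame, the output conclusion has
address $\#$, the root of a tree for the word $w$ has address $w$, and the
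$i$-th argument of a node with address $p$ and connective $*$ has address
$p\,{*}_i$. Note that an address records the word, but not its position in
the sentence.

\item[Equations.] An axiom whose tips have addresses $p$ and $q$ gives the
equation $p\doteq q$. A grammar $H$ \emph{solves} it when $H[p]$ and $H[q]$
are defined and identical. We write $E(e)$ for the set of equations of a
frame $e$, and $E(D)=\bigcup_{e\in D}E(e)$.

\item[Most general solution.] We write $H\sqsubset K$ when some substitution
$\tau$ satisfies $K(w)=\tau(H(w))$ for all $w$ in the domain of $H$. In this
case $K[p]=\tau(H[p])$ whenever $H[p]$ is defined, so
\begin{equation}\label{inherit}
\text{if $H\sqsubset K$, then $K$ solves every equation that $H$ solves.}
\end{equation}
A solution $H$ of a set of equations is \emph{most general} when
$H\sqsubset K$ for every solution $K$. As usual it is unique up to renaming.
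Indeed, if $\tau$ maps $H$ to $K$ and $\tau'$ maps $K$ to $H$, then
$\tau'\circ\tau$ fixes the variables of $H$, so $\tau$ sends them to distinct
variables.
\end{description}

In example~\ref{ex}, all the frames $f_k$ with $k\geq2$ have the same four
equations:
\[
\begin{array}{r@{\ \doteq\ }l@{\qquad\qquad}r@{\ \doteq\ }l}
\word{Anne} & \word{again}\step2\step1 &
\word{again}\step2\step2 & \#\\
\word{sneezed} & \word{again}\step1 &
\word{again}\step2 & \word{again}\step1
\end{array}
\]
A longer sentence merely repeats the last one.

\begin{proposition}\label{checks}
A grammar $H$ generates a frame $e$ if and only if it solves $E(e)$.
\end{proposition}

\begin{proof}
In a parse by $H$, a node with address $p$ carries $H[p]$, by induction from
the roots. The tips of an axiom carry the same category, so $H$ solves its
equation.

Conversely, let $H$ solve $E(e)$. Then $H[p]$ is defined at the address of
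every leaf of $e$, hence at the address of every node. Write $H[p]$ on each
node with address $p$. The condition on trees holds by the definition of
$H[p]$, the condition on axioms by hypothesis, and correctness because $e$ is
the frame of some parse. We have obtained a parse by $H$ whose frame is $e$.
\qed
\end{proof}

\begin{proposition}\label{solves}
Let $D$ be a finite set of frames. If $E(D)$ has a solution, then $\RG(D)$
exists and is the most general solution of $E(D)$.
\end{proposition}

\begin{proof}
Label $D$ as in definition~\ref{defRG}, and let $K$ be any solution. Each
variable $x$ of the labelling belongs to exactly one axiom. If $p\doteq q$ is
its equation, put $\sigma(x)=K[p]=K[q]$. Then $\sigma(c)=K[p]$ for every leaf
with address $p$ and label $c$; this includes the leaves labelled $\sss$,
whose equation has $\#$ on one side. The equality passes from the two
arguments of a node to the node itself, since
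$K[p\,{*}_1]*K[p\,{*}_2]=K[p]$. At the roots it says that
$\sigma(T_w)=\{K(w)\}$. Thus $\sigma$ is a unifier, so $\mu$ exists and
$\sigma=\tau\circ\mu$ for some $\tau$. Hence $R=\RG(D)$ exists and
$\tau(R(w))=K(w)$ on its domain, that is, $R\sqsubset K$.

Moreover $R[p]=\mu(c)$ for every node with address $p$ and label $c$, by
induction from the roots. The tips of an axiom have the same label, so $R$
solves $E(D)$. \qed
\end{proof}

\begin{theorem}[Bonato and Retor\'e, \cite{BR}]\label{main}
The algorithm RG learns rigid Lambek grammars with product from proof frames,
in the sense of Gold.
\end{theorem}

\begin{proof}
Let $e_1,e_2,\ldots$ enumerate $L=\SPF(G)$, and let $D_n=\{e_1,\ldots,e_n\}$.
By proposition~\ref{checks}, $G$ solves $E(L)$. By proposition~\ref{solves},
every $\RG(D_n)$ therefore exists and is the most general solution of
$E(D_n)$.

Since $G[p]$ is defined for only finitely many addresses $p$, \emph{the set
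$E(L)$ is finite}. So there is an $N$ such that $E(D_n)=E(L)$ for all
$n\geq N$. From then on $\RG(D_n)$ is one and the same grammar, the most
general solution $R$ of $E(L)$.

As $R$ solves $E(L)$, proposition~\ref{checks} gives $L\subseteq\SPF(R)$. As
$R\sqsubset G$, the same proposition and (\ref{inherit}) give
$\SPF(R)\subseteq L$. \qed
\end{proof}

\section{Counting the examples that matter}
\label{bound}

The proof shows that any sample displaying all the equations of the language
is sufficient. Since equality is transitive, a spanning forest of these
equations is already enough.

\begin{corollary}
Let the categories of $G$ contain $m$ occurrences of connectives and base
categories in all, let $L=\SPF(G)$, and let $R$ be the limit grammar.
\begin{enumerate}
\item On any enumeration of $L$, the hypothesis changes at most $m$ times,
starting from the empty grammar $\RG(\emptyset)$.
\item There is a set $S\subseteq L$ of at most $m$ frames such that
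$\RG(D)=R$ for every finite $D$ with $S\subseteq D\subseteq L$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $D\subseteq L$, view $E(D)$ as a graph on the $m+1$ addresses that are
defined in $G$, $\#$ included. It has no loops, because the address of a node
determines its polarity. A grammar solves $E(D)$ exactly when it solves
$p\doteq q$ for all distinct $p$ and $q$ in a common connected component. By
proposition~\ref{solves}, for finite $D$ the grammar $\RG(D)$ thus depends
only on the components.

Given an enumeration, let $S$ consist of the examples whose arrival merges
some components. There are $m+1$ components at first, so $|S|\leq m$, and no
other example changes the hypothesis. By induction along the enumeration,
omitting the other examples never alters the components. Hence $E(S)$ has the
same components as $E(L)$, and so has $E(D)$ whenever
$S\subseteq D\subseteq L$. \qed
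\end{proof}

Both bounds are attained by the grammar with $m$ words of category $\sss$.
It generates $m$ one-word frames, and each of them is needed.

\section{Conclusion and possible extensions}

By proposition~\ref{checks}, the language $L$ of a rigid grammar consists of
the frames $e$ such that $E(e)$ is included in the finite set $E(L)$. In
other words $L$ is described by a finite list of permitted axioms, in the way
that the languages of \cite{GV90,Hei10} are described by permitted factors.
This is why such languages are learnable. The part played by unification is
to turn the list back into a lexicon.

The proof never looks inside the correctness criterion. It therefore applies
unchanged to the calculus without product, and to the calculus that allows
empty antecedents.

Rigidity, on the other hand, is what makes an address denote a single
category. For grammars with up to $k$ categories per word, which are outside
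theorem~\ref{main}, the learner must also guess which category each
occurrence of a word uses. The techniques of \cite{Kan98} deal with this
guess, and we do not claim to simplify them.

\end{document}
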